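\documentclass[10pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Finite-Order Positivity and the Poincar\'e-Bendixson Property for Feedback Loops with Distributed Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poincar\'e-Bendixson theorems for monotone feedback loops rely on total positivity. A distributed delay with a compactly supported density is never totally positive. Can positivity of a fixed finite order take its place? We show that it can. Consider a unidirectional loop with strictly monotone couplings and negative feedback, whose delay densities are continuous, compactly supported, and have nonnegative minors up to order six. Then for almost every bounded solution, an omega-limit set without equilibria is a periodic orbit. The length of the loop, its gains, and the size of the delays are arbitrary. The statement is false for order three, and no finite order allows ``almost every'' to be replaced by ``every''. Orders four and five remain open. The key step is that order six forces the nonnegativity of Hessenberg minors of every size.
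\end{abstract}

\section{Introduction}

Negative feedback loops in biology and engineering may have many state-variables, and yet oscillate like planar systems. This is explained by the fact that the dynamics does not increase the number of sign variations in the difference of two solutions. The resulting Poincar\'e-Bendixson theorem is due to \cite{mps} for ordinary differential equations, and to \cite{mpsell} for loops with discrete delays.

\cite{wm} asked how much of this survives when only the minors of one order~$k$ of the transition matrix are nonnegative. They showed that this hierarchy largely collapses: a $2$-positive system has a cyclic tridiagonal matrix, and is $k$-positive for all even~$k$. They suggested delay systems and control systems as further settings for $k$-positivity. For input-output operators the orders are truly different. \cite{gs} studied such operators in discrete time and open loop, and left feedback interconnections as a topic for future work.

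Here we close the loop. We first explain the problem for the scalar equation
\begin{equation}\label{eq:scalar}
\dot x(t)=f\Big(x(t),\int_0^\Delta g(s)x(t-s)\dif s\Big),\qquad \partial_2f<0,
\end{equation}
where $g$ is a probability density. Call $g$ \emph{$k$-positive} if all the minors of order at most~$k$ of the kernel $g(t-s)$ are nonnegative. No compactly supported density is $k$-positive for all~$k$ \citep{sch51}. Hence the delay in~\eqref{eq:scalar} always increases the number of sign variations of some inputs. Moreover, $k$-positivity only concerns inputs with fewer than~$k$ sign variations, whereas under high gain a solution may change sign many times within one delay interval. It is therefore not clear that any fixed order restricts the dynamics for all~$f$.

We prove the following for continuous, compactly supported densities.
\begin{itemize}
\item If $g$ is $6$-positive then for almost every bounded solution, an omega-limit set without equilibria is a periodic orbit. If also $\partial_1f\leq0$ then almost every bounded solution tends to the equilibrium or to a periodic orbit. This holds as well for unidirectional negative feedback loops of any length (Thm.~\ref{thm:main}).
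\item There is an equation~\eqref{eq:scalar} with a $3$-positive density in which an open and dense set of solutions tend to two-dimensional tori (Prop.~\ref{prop:three}).
\item For every $k$ there is an equation~\eqref{eq:scalar} with a $k$-positive density that has a quasi-periodic, nonperiodic solution (Prop.~\ref{prop:every}).
\end{itemize}
Thus the least order for which the first statement holds is $4$, $5$, or~$6$. We do not determine which. Thm.~\ref{thm:main} also covers all log-concave densities supported in an interval $[\tau,2\tau]$.

The idea is that a slow oscillation feeds the delay with special inputs only: the input changes sign after the output has followed the previous change. The response to such inputs is governed by minors of arbitrary size, but of Hessenberg form. We show that these minors are nonnegative if $g^{1/4}$ is $3$-positive, and that this in turn follows from $6$-positivity of~$g$.

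Earlier work on distributed delays includes a Poincar\'e-Bendixson theory under a frequency-domain inequality, which restricts the slopes of the nonlinearity \citep{rasmith}, and existence theorems for periodic solutions \citep[e.g.,][]{kennedy}. For one discrete delay, \cite{mpw} showed that slow oscillation is generic. The use of cones of rank two and of pseudo-ordered solutions comes from \cite{sanchez}. Generic and almost sure versions of his theorem for flows were proved by \cite{fww} and \cite{wyz}. These works assume a strongly invariant cone. Our main task is to construct an invariant cone, and we then derive the dynamical consequences directly.

The paper proceeds as follows. Section~\ref{sec:pre} recalls facts on $k$-positive functions. Section~\ref{sec:gf} introduces the input-output property that we need, and Section~\ref{sec:exp} derives it from positivity of finite order. Section~\ref{sec:lin} constructs and analyzes an invariant cone for linear time-varying loops. Section~\ref{sec:non} treats nonlinear loops and gives the two counterexamples. Section~\ref{sec:con} lists open problems.

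For a measure $\mu$ on $[0,\Delta]$ we write $(\mu*u)(t):=\int u(t-s)\,\mu(\mathrm{d}s)$. The state-space is $X:=C([-\Delta,0],\R^n)$ with the maximum norm. Subscripts denote components, and $u^t\in X$ is the segment $u^t(s):=u(t+s)$. Periodic orbits are nonconstant. Standard facts on delay equations are taken from \cite{hale}.

\section{Preliminaries}\label{sec:pre}

A function $g:\R\to[0,\infty)$ is \emph{$k$-positive}, or a P\'olya frequency function of order~$k$, if
\[
\det[g(p_i-q_j)]_{i,j=1}^m\geq0
\]
for all $m\leq k$, $p_1<\dots<p_m$, and $q_1<\dots<q_m$. We use the following facts, see \citet[Chs.~1--4]{karlin}.
\begin{enumerate}[(P1)]
\item Shifts, dilations, multiplication by $e^{-\sigma t}$, convolution, and pointwise limits preserve $k$-positivity. Gaussian and one-sided exponential densities are $k$-positive for all~$k$. A density is $2$-positive iff it is log-concave.
\item For a smooth $g$ let $D_m:=\det[(-1)^jg^{(i+j)}]_{i,j=0}^{m-1}$ and $D_0:=1$. If $D_1,\dots,D_k>0$ on~$\R$ then $g$ is $k$-positive.
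\item If $D_m>0$ then, by Sylvester's identity,
\[
w_m:=-(\log D_m)''=D_{m+1}D_{m-1}/D_m^2 .
\]
Hence, with $w_0:=0$ and as long as $D_1,\dots,D_{m+1}>0$,
\begin{equation}\label{eq:toda}
(\log w_m)''=2w_m-w_{m-1}-w_{m+1}.
\end{equation}
\end{enumerate}

\begin{Example}\label{exa:sin}
The function that equals $\sin^\alpha t$ on $[0,\pi]$ and vanishes elsewhere is $k$-positive for $\alpha\geq k-2\geq1$ \citep{sch55}, see also \citet[Thm.~1.5]{khare}. Taking $\alpha\geq4$ and applying the operations in~(P1) gives a large family of compactly supported $6$-positive densities.
\end{Example}

\section{Glitch-free delays}\label{sec:gf}

Let $\mu$ be a probability measure on $[0,\Delta]$. A \emph{pulse train} consists of times $-\infty=s_0<s_1<\dots<s_m=\infty$ and nonnegative, locally bounded Borel functions $v_1,\dots,v_m$ such that $v_j$ vanishes outside $(s_{j-1},s_j]$. Let
\[
V_j:=\mu*v_j,\qquad h_0:=0,\qquad h_j:=V_j-h_{j-1}.
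\]
Thus $h_j$ is the response to the input $v_j-v_{j-1}+v_{j-2}-\cdots$. We say that pulse~$j$ is \emph{acknowledged} at a finite time $t_j\in(s_{j-1},s_j]$ if $h_j(t_j)>0$.

\begin{Definition}\label{def:gf}
The measure $\mu$ is \emph{glitch-free} if for every train whose pulses are acknowledged at times $t_1,\dots,t_m$ we have $h_m\geq0$ on $[t_m,\infty)$.
\end{Definition}

In words, if the input always waits for the output to follow it, then the output never switches back by itself. For example, $(\delta_0+\delta_1)/2$ is not glitch-free, because the first of two short pulses returns as an echo.

\begin{Lemma}\label{lem:ratio}
Suppose that the implication in Definition~\ref{def:gf} holds for trains of at most~$m$ pulses. Then an acknowledged train of $m$ pulses satisfies $h_m\leq V_m$ on $(s_{m-1},\infty)$, and
\[
h_m(t)V_m(t_m)\geq h_m(t_m)V_m(t)\quad\text{for all }t\geq t_m .
\]
\end{Lemma}
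\begin{proof}
The first $m-1$ pulses give $h_{m-1}\geq0$ on $(s_{m-1},\infty)$. This is the first claim, and it implies that $V_m(t_m)>0$. The train stays acknowledged if $v_m$ is replaced by $\lambda v_m$ with $\lambda>\lambda_0:=h_{m-1}(t_m)/V_m(t_m)$. Letting $\lambda\downarrow\lambda_0$ gives $h_{m-1}\leq\lambda_0V_m$ on $[t_m,\infty)$, which is the second claim.
\end{proof}

\begin{Proposition}\label{prop:easy}
Point masses are glitch-free, and so are log-concave densities supported in an interval $[\tau,2\tau]$.
\end{Proposition}
\begin{proof}
Use induction on~$m$. The inductive hypothesis gives $V_j(t_j)\geq h_j(t_j)>0$ for all $j\leq m$, so $t_j>s_{j-1}+\tau$. For the point mass at~$\tau$ this yields $h_m=V_m$ on $[t_m,\infty)$. For the density it yields $h_m=V_m-V_{m-1}$ there, since older pulses ended more than $2\tau$ earlier. By $2$-positivity,
\[
V_{m-1}(t)V_m(t_m)\leq V_{m-1}(t_m)V_m(t)\leq V_m(t_m)V_m(t),\qquad t\geq t_m.\qedhere
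\]
\end{proof}

\section{Explicit conditions of finite order}\label{sec:exp}

In Prop.~\ref{prop:easy} only two pulses act at the same time. In general their number is unbounded.

\subsection{Fourth powers of $3$-positive kernels}

We begin with a matrix inequality. Its inductive proof is in the spirit of the Lov\'asz local lemma, cf.\ \cite{shearer}.

\begin{Lemma}\label{lem:matrix}
Let $L\in\R^{m\times m}$ satisfy $L_{ij}>0$ for $j\leq i+1$ and $L_{ij}=0$ for $j>i+1$. If all the minors of~$L$ of orders two and three are nonnegative then $\det[L_{ij}^4]\geq0$.
\end{Lemma}
\begin{proof}
For $2\leq j\leq m$ and $i\geq j-1$ let
\[
\rho_j(i):=\frac{L_{i,j-1}L_{j-1,j}}{L_{ij}L_{j-1,j-1}} .
\]
Then $\rho_j(j-1)=1$, and the minors of order two show that $\rho_j$ is nonincreasing. For $j\leq i<m$ consider the minor with rows $j-1,i,i+1$ and columns $j-1,j,j+1$. Clearing its first row by one column operation shows that
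\begin{equation}\label{eq:three}
(1-\rho_j)\rho_{j+1}\ \text{ is nonincreasing on }\{j,\dots,m\}.
\end{equation}

Reduce $[L_{ij}^4]$ to lower triangular form by subtracting from each column a multiple of the preceding reduced column. The $j$th reduced column has entries $L_{ij}^4\theta_j(i)$, $i\geq j$, where $\theta_1=1$ and
\[
\theta_j(i)=1-\rho_j(i)^4\,\frac{\theta_{j-1}(i)}{\theta_{j-1}(j-1)} .
\]
We claim that on $\{j,\dots,m\}$ the function $\theta_j$ is nonnegative and nondecreasing and, if $j<m$, the function $\theta_j\rho_{j+1}^2$ is nonincreasing. This proves the lemma. Indeed, all the pivots are then nonnegative, and if a pivot vanishes then so does its entire column, and the reduction stops with a zero determinant.

The claim holds for $j=1$. Assume it for $j-1$, with a positive pivot, and let $p:=1-\theta_j$. On $\{j-1,\dots,m\}$ the ratio $p/\rho_j^2$ is nonincreasing, the ratio $p/\rho_j^4$ is nondecreasing, and both start at~$1$. Hence $\rho_j^4\leq p\leq\rho_j^2$ and $p$ is nonincreasing. This gives the first part of the claim.

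Fix $j\leq i<m$, and write $\rho:=\rho_j(i)$ and $\rho_j(i+1)=\lambda\rho$, with $0<\lambda\leq1$. If $\rho=1$ then~\eqref{eq:three} forces $\lambda=1$, so $\theta_j(i)=\theta_j(i+1)=0$. If $\rho<1$ then
\[
\frac{\theta_j(i+1)}{\theta_j(i)}
\leq\frac{1-\lambda^4p(i)}{1-p(i)}
\leq\frac{1-\lambda^4\rho^2}{1-\rho^2}
\leq\frac{1-\lambda^2\rho}{1-\rho}
\leq\Big(\frac{1-\lambda\rho}{1-\rho}\Big)^2,
\]
where the last step uses $1+\lambda^2\geq2\lambda$. By~\eqref{eq:three}, the right-hand side is at most $\rho_{j+1}(i)^2/\rho_{j+1}(i+1)^2$.
\end{proof}

\begin{Theorem}\label{thm:fourth}
Let $g$ be a density that is continuous on~$\R$ and supported in $[0,\Delta]$. If $g^{1/4}$ is $3$-positive then $g$ is glitch-free. Moreover, for every~$m$ and all $p_1<\dots<p_m$, $q_1<\dots<q_m$,
\begin{equation}\label{eq:hess}
p_i\leq q_{i+2}\text{ for all }i\leq m-2\quad\Longrightarrow\quad\det[g(p_i-q_j)]\geq0 .
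\end{equation}
\end{Theorem}
\begin{proof}
Replace $g^{1/4}$ by its convolution with $\varepsilon^{-1}e^{-t/\varepsilon}1_{t\geq0}$, and $g$ by the fourth power of the result. The new kernel tends to the old one uniformly as $\varepsilon\to0$. To check Definition~\ref{def:gf} at a time~$t$ we may first cut the pulses to $[t_1-\Delta,t]$, and the strict inequalities $h_j(t_j)>0$ then persist for small~$\varepsilon$. It thus suffices to treat compactly supported pulses, and a continuous kernel with a $3$-positive fourth root that vanishes on $(-\infty,\tau]$ and is positive on $(\tau,\infty)$, for some $\tau\geq0$.

The entries of the matrix in~\eqref{eq:hess} vanish for $j>i+1$. If an entry $(i,i+1)$ vanishes then the matrix is block triangular, with smaller blocks of the same type. Otherwise Lemma~\ref{lem:matrix} applies. This proves~\eqref{eq:hess}.

We now verify Definition~\ref{def:gf} by induction on~$m$, the case $m=1$ being clear. For $j<m$, Lemma~\ref{lem:ratio} and the positivity of the kernel give $h_j>0$ on $[t_j,\infty)$. Thus
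\[
h_{j+1}(s_j)=-h_j(s_j)<0<h_{j+1}(t_{j+1}),
\]
so $h_{j+1}$ has a zero $p_j\in(s_j,t_{j+1})$. Pick $p_m\geq t_m$. Since $p_i<s_{i+1}$, Eq.~\eqref{eq:hess} yields
\[
\det[h_j(p_i)]=\det[V_j(p_i)]=\int\det[g(p_i-q_j)]\prod_{j=1}^mv_j(q_j)\dif q\geq0 .
\]
The matrix $[h_j(p_i)]$ is lower triangular, because $h_{i+1}(p_i)=0$ and $V_j(p_i)=0$ for $j\geq i+2$. Its first $m-1$ diagonal entries are positive, so $h_m(p_m)\geq0$.
\end{proof}

\subsection{$6$-positive kernels}

The next result uses both translation invariance and compact support. The proof is a maximum principle for the Toda system~\eqref{eq:toda}. Similar principles appear in the theory of cyclic Higgs bundles \citep{daili}.

\begin{Theorem}\label{thm:root}
If a density $g$ is continuous, compactly supported, and $6$-positive then $g^{1/4}$ is $3$-positive.
\end{Theorem}
\begin{proof}
Let $\gamma_\varepsilon$ be the Gaussian density with variance~$\varepsilon$, and let $D_m,w_m$ correspond to $g_\varepsilon:=\gamma_{\varepsilon/2}*g*\gamma_{\varepsilon/2}$. By the Cauchy-Binet formula for integrals, $D_m(t-s)$ is the integral over increasing tuples $p,q$ of
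\[
\det[\partial_t^{i-1}\gamma_{\varepsilon/2}(t-p_j)]\;\det[g(p_i-q_j)]\;\det[\partial_s^{i-1}\gamma_{\varepsilon/2}(s-q_j)] .
\]
The outer factors are positive multiples of Vandermonde determinants. For $m\leq6$ the middle factor is nonnegative, and it is positive on an open set of widely spaced tuples, where the matrix is diagonal. Hence $D_1,\dots,D_6>0$, so $w_1,\dots,w_5>0$.

Write $\log g_\varepsilon(t)=-t^2/(2\varepsilon)+\Lambda(t/\varepsilon)+\mathrm{const}$, where
\[
\Lambda(\theta):=\log\int e^{\theta s-s^2/(2\varepsilon)}g(s)\dif s .
\]
The derivatives of~$\Lambda$ are the cumulants of a probability measure on $\supp g$ that tends to a point mass as $\theta\to\pm\infty$. Those of order at least two therefore tend to zero. By~\eqref{eq:toda} and induction on $m\leq5$, we get $w_m\to m/\varepsilon$ as $|t|\to\infty$, with all the derivatives of~$w_m$ tending to zero.

Let $r_m:=\inf w_{m+1}/w_m>0$, $m\leq4$. If $m\leq3$ and $r_m<(m+1)/m$ then the infimum is attained. At a minimum point,~\eqref{eq:toda} gives
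\[
0\leq\big(\log(w_{m+1}/w_m)\big)''=3w_{m+1}-3w_m-w_{m+2}+w_{m-1}.
\]
Dividing by~$w_m$ yields, with $1/r_0:=0$,
\begin{equation}\label{eq:r}
r_mr_{m+1}\leq3r_m-3+1/r_{m-1}.
\end{equation}
Suppose that $r_1<3/2$. Then~\eqref{eq:r} with $m=1$ gives $1/r_1\leq1-r_2/3$, so $r_2<1$. Now~\eqref{eq:r} with $m=2$ gives $r_3\leq8/3-2/r_2<2/3$. Finally,~\eqref{eq:r} with $m=3$ gives
\[
3-1/r_2\leq3r_3\leq8-6/r_2,
\]
that is, $r_2\geq1$. This contradiction shows that $w_2\geq\frac32w_1$.

For $\alpha>1/4$, the quantities $w_1,w_2$ of the function $g_\varepsilon^\alpha$ are $\alpha w_1$ and
\[
2\alpha w_1-(\log w_1)''=w_2-2(1-\alpha)w_1 .
\]
Both are positive, so $g_\varepsilon^\alpha$ is $3$-positive by~(P2) and~(P3). Let $\alpha\downarrow1/4$ and $\varepsilon\downarrow0$.
\end{proof}

\begin{Corollary}\label{cor:six}
A continuous $6$-positive density supported in $[0,\Delta]$ is glitch-free, and satisfies~\eqref{eq:hess} for all~$m$.
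\end{Corollary}

\section{An invariant cone and its structure}\label{sec:lin}

From here on $\mu_1,\dots,\mu_n$ are glitch-free probability measures on $[0,\Delta]$, and if $n=1$ then $\mu_1(\{0\})=0$. Consider the linear loop
\begin{equation}\label{eq:lin}
\dot u_i=a_i(t)u_i+b_i(t)y_i,\qquad y_i:=\mu_i*u_{i-1},\qquad t\geq0 .
\end{equation}
Here $a_i,b_i,\mu_i$ are $n$-periodic in $i\in\mathbb Z$, and $u_{i+n}:=-u_i$. In particular $u_0=-u_n$, which expresses the negative feedback. The coefficients are continuous and satisfy
\begin{equation}\label{eq:M}
|a_i|\leq M,\qquad1/M\leq b_i\leq M .
\end{equation}
Every solution satisfies $\|u^t\|\leq e^{2M(t-s)}\|u^s\|$ for $t\geq s\geq0$. In this section $c,C,T,\delta,\gamma$ are positive constants that depend only on $n$, $\Delta$, $M$, and the~$\mu_i$.

\subsection{Slow solutions}

A zero $t$ of~$u_i$ is called \emph{regular} if $(s-t)u_i(s)y_i(t)>0$ for all $s\neq t$ in the domain of~$u$ that are close to~$t$. Thus $y_i(t)\neq0$, and $u_i$ crosses zero in the direction of~$y_i(t)$.

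\begin{Definition}
Let $P$ be the set of all $\varphi\in X$ that have a continuous extension $u:(-\infty,0]\to\R^n$ such that $u_1,\dots,u_n$ are all positive or all negative near $-\infty$, and every zero of every component is regular. A solution~$u$ is \emph{slow at time~$t$} if $u^t\in P$, and \emph{slow} if $u^0\in P$.
\end{Definition}

The extension is not required to solve any equation. Clearly $\lambda P=P$ for $\lambda\neq0$. This set plays the role of the set $P^2_+$ in \cite{wm}. It has rank two in the following sense.

\begin{Lemma}\label{lem:plane}
The set $P\cup\{0\}$ contains the plane
\[
\Sigma:=\{\varphi\in X:\ \varphi_i(s)=\alpha+\beta(s-2\Delta i),\ 1\leq i\leq n,\ \ \alpha,\beta\in\R\},
\]
and contains no subspace of dimension three.
\end{Lemma}
\begin{proof}
Extend $\varphi\in\Sigma\setminus\{0\}$ by the same formula. The case $\beta=0$ is clear, so assume that $\beta>0$. On the interval of length~$\Delta$ before the zero of~$\varphi_i$, the function $\varphi_{i-1}$ is positive (recall that $\varphi_0=-\varphi_n$). If $n\geq2$ it is also positive at this zero. Hence the zero is regular. A subspace of dimension three contains some $\varphi\neq0$ with $\varphi_1(0)=(\mu_1*\varphi_n)(0)=0$, and then $\varphi\notin P$.
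\end{proof}

\begin{Theorem}\label{thm:inv}
A slow solution of~\eqref{eq:lin} is slow at all times $t\geq0$. In particular, $u_i(t)$ and $y_i(t)$ never vanish together.
\end{Theorem}
\begin{proof}
Extend $u$ to the past as in the definition of~$P$. We may assume that $u_1,\dots,u_n<0$ near $-\infty$. Let $t^*$ be the supremum of the times before which all zeros are regular. By~\eqref{eq:lin}, a zero at time~$0$ is regular from the right as well, so $t^*>0$.

\emph{Step 1: order of the zeros.}
Regular zeros are isolated. We claim that the zeros before~$t^*$ occur at times $z_1<z_2<\cdots$, where at~$z_j$ only the component~$\pm u_j$ vanishes, and $u_j$ becomes positive. Put $z_j:=-\infty$ for $j\leq0$, and $z_j:=t^*$ if there is no $j$th zero. For $j>-n$ define the \emph{lobe} $v_j$ to be $u_j$ on $(z_j,z_{j+n}]$ and zero elsewhere. Let
\[
V_j:=\mu_{j+1}*v_j,\qquad h_j:=V_j-h_{j-n},
\]
with $v_j=V_j=h_j=0$ for $j\leq-n$. Then $y_{j+1}=h_j$ up to time $z_{j+n}$.

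Suppose that the claim holds up to~$z_j$, $j\geq0$. The lobes $\dots,v_{i-n},v_i$ form a pulse train. A lobe with $1\leq i<j$ is acknowledged at $z_{i+1}$, and a lobe with $i\leq0$ is acknowledged at all very negative times. Hence $h_i\geq0$ from time $z_{i+1}$ on, for all $i<j$. Just after~$z_j$ the components $u_{j-n+1},\dots,u_j$ are positive. For $j-n+2\leq i\leq j$ we have $y_i=h_{i-1}\geq0$ up to and including the next zero, so this zero is not a regular zero of~$u_i$. It therefore belongs only to $u_{j-n+1}=-u_{j+1}$. This proves the claim. Lemma~\ref{lem:ratio} now gives $h_j\leq V_j$ after~$z_j$, and
\begin{equation}\label{eq:mono}
h_j(t)V_j(s)\geq h_j(s)V_j(t)\quad\text{if }z_j<s\leq t\leq z_{j+n}\text{ and }h_j(s)>0 .
\end{equation}

\emph{Step 2: shape of the lobes.}
On $(z_j,z_{j+n}]$ we have
\begin{equation}\label{eq:drive}
y_j=-h_{j+n-1}=h_{j-1}-V_{j+n-1},\qquad -V_{j+n-1}\leq y_j\leq V_{j-1}.
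\end{equation}
Here $y_j\geq0$ up to time $z_{j+n-1}$. By~\eqref{eq:mono}, once $y_j$ is negative it stays nonpositive. So there is a $c_j\in[z_{j+n-1},z_{j+n}]$ such that on this lobe $y_j\geq0$ before~$c_j$ and $y_j\leq0$ after~$c_j$. For $t\geq0$ this gives
\begin{equation}\label{eq:uni}
\begin{aligned}
&e^{Mt}v_j(t)\text{ is nondecreasing up to }c_j,\\
&e^{-Mt}v_j(t)\text{ is nonincreasing after }c_j .
\end{aligned}
\end{equation}
Suppose that $0\leq z_j<z_{j+n}<t^*$, and let $A$ be the maximum of $v_j,\dots,v_{j+n-1}$ on $[z_j,z_{j+n}]$. By~\eqref{eq:drive}, on this interval $\dot v_j\geq-2MA$, and $\dot v_i\leq2MA$ for $j<i<j+n$. Since $v_j$ vanishes at the right end and the other lobes vanish at the left end, $A\leq2MA(z_{j+n}-z_j)$. Thus
\begin{equation}\label{eq:len}
z_{j+n}-z_j\geq1/(2M).
\end{equation}

\emph{Step 3: continuation.}
Suppose that $t^*<\infty$. By~\eqref{eq:len} there is a last $z_j<t^*$, $j\geq0$. For $j-n+2\leq i\leq j$ we have $\dot u_i\geq-Mu_i$ just before~$t^*$, so $u_i(t^*)>0$. If $u_{j+1}(t^*)=0$ then~\eqref{eq:lin} implies that $h_j(s)=y_{j+1}(s)>0$ for some $s\in(z_j,t^*)$, so $V_j(s)>0$. Now $v_j>0$ on $(z_j,t^*)$, and either $v_j(t^*)>0$ (if $n\geq2$) or $\mu_1(\{0\})=0$ (if $n=1$). Hence $V_j(t^*)>0$, and~\eqref{eq:mono} gives $y_{j+1}(t^*)>0$. Any zero at~$t^*$ is thus regular and isolated, contradicting the definition of~$t^*$.
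\end{proof}

\subsection{Uniform estimates}

\begin{Lemma}\label{lem:decay}
Every slow solution satisfies $\|u^t\|\leq Ce^{C|t-s|}\|u^s\|$ for all $s,t\geq3\Delta$.
\end{Lemma}
\begin{proof}
It is enough to show that $\|u^t\|\leq C\|u^{t+\Delta}\|$ for $t\geq3\Delta$. The case $n=1$ is treated in the Appendix. Let $n\geq2$ and $N:=\sum_{i=1}^n|u_i|$. On $(z_j,z_{j+1})$ we have $N=u_{j-n+1}+\dots+u_j$. There $y_i\geq0$ for $j-n+2\leq i\leq j$, and $y_{j-n+1}\geq-V_j$. Since $c_j\geq z_{j+1}$, Eq.~\eqref{eq:uni} gives $V_j(t)\leq e^{M\Delta}u_j(t)$ if $t\geq\Delta$. Hence $\dot N\geq-CN$ for $t\geq\Delta$, except at the times~$z_j$.
\end{proof}

\begin{Lemma}\label{lem:nd}
There are $T\geq3\Delta$ and $c>0$ such that every slow solution satisfies
\[
|u_i(t)|+|y_i(t)|\geq c\|u^t\|\quad\text{for all $i$ and all }t\geq T .
\]
\end{Lemma}
\begin{proof}
Otherwise there is a sequence of systems, slow solutions, and times tending to infinity along which $(|u_i(t)|+|y_i(t)|)/\|u^t\|\to0$, for some fixed~$i$. Shift these times to~$0$ and normalize so that $\|u^0\|=1$. By Lemma~\ref{lem:decay}, a subsequence converges locally uniformly on~$\R$, with the coefficients converging weak-$*$. The limit~$u$ solves~\eqref{eq:lin} on~$\R$ with measurable coefficients that satisfy~\eqref{eq:M}. Also $u^0\neq0$ and $u_i(0)=y_i(0)=0$.

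Shift the lobe indices by multiples of~$2n$ so that the lobes present at time~$0$ have bounded indices. We may then assume that all the $z_j,c_j$ converge in $[-\infty,\infty]$. By~\eqref{eq:len}, a bounded interval meets boundedly many lobes, so $v_j,V_j,h_j$ converge locally uniformly. The non-strict inequalities in Steps~1 and~2 above pass to the limit. In particular, by~\eqref{eq:uni}, each set $\{v_j>0\}$ is an interval.

\emph{Case 1: $u_i\not\equiv0$ on $(-\infty,0]$.}
Let $t:=\sup\{s\leq0:u_i(s)\neq0\}$. Then $u_i(t)=y_i(t)=0$, where for $t<0$ we use~\eqref{eq:lin}. Some lobe $v_{j+1-n}$ with $j+1\equiv i\pmod n$ is positive just before~$t$. As it reaches zero, $y_{j+1-n}$ is negative on an open set of times close to~$t$. So there is an $s\in(z_j,t)$ with $h_j(s)>0$, and then $V_j(s)>0$. For $\mu_{j+1}$-almost every~$r$, $v_j(s-r)>0$ implies that $v_j(t-r)>0$. For $n\geq2$ this follows from~\eqref{eq:uni} and $t\leq z_{j+1}\leq c_j$. For $n=1$ it holds because $r>0$ and $\{v_j>0\}$ is an interval that ends at~$t$. Hence $V_j(t)>0$, and~\eqref{eq:mono} gives $y_{j+1}(t)>0$, a contradiction.

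\emph{Case 2: $u_i\equiv0$ on $(-\infty,0]$.}
As $u^0\neq0$, there is an~$l$ with $u_{l-1}\equiv0$ and $u_l\not\equiv0$ on $(-\infty,0]$. There $\dot u_l=a_lu_l$, so $u_l$ has no zero. Thus fewer than~$n$ of the~$z_j$ lie in $(-\infty,0]$, and no component changes sign near $-\infty$. Consequently, if $u_m$ takes nonzero values at arbitrarily negative times then so does $y_{m+1}$, and by~\eqref{eq:lin} so does $u_{m+1}$. Starting at $m=l$ and going around the loop contradicts $u_{l-1}\equiv0$.
\end{proof}

The next result is our substitute for strong invariance of the cone.

\begin{Lemma}\label{lem:focus}
There is a $\delta\in(0,1)$ with the following property. Let $u$ be a slow solution, let $t\geq T$, and let $w$ solve on $[t,\infty)$ a possibly different system~\eqref{eq:lin} that satisfies~\eqref{eq:M}. If $|w-u|\leq\delta\|u^t\|$ on $[t-\Delta,t+2\Delta]$ then $w$ is slow at time $t+2\Delta$. If the two systems coincide then it suffices that $\|w^t-u^t\|\leq\delta\|u^t\|$.
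\end{Lemma}
\begin{proof}
Normalize so that $\|u^t\|=1$. By Lemmas~\ref{lem:decay} and~\ref{lem:nd}, $|u_i|+|y_i|\geq c$ on $[t,t+2\Delta]$. Take a $C^1$ function $\chi:\R\to[0,1]$ that vanishes up to time~$t$, equals~$1$ from time $t+\Delta$ on, and satisfies $|\dot\chi|\leq2/\Delta$. Let $\tilde u:=u+\chi(w-u)$, with $u$ extended to the past. At a zero of~$\tilde u_i$ in $[t,t+2\Delta]$, both $u_i$ and $w_i$ are $O(\delta)$, so $|y_i|\geq c/2$ for small~$\delta$. At such a zero,
\[
\mu_i*\tilde u_{i-1}=y_i+O(\delta),\qquad
\dot{\tilde u}_i=\big((1-\chi)b_i+\chi b_i^w\big)y_i+O(\delta),
\]
where $b_i^w$ is the coefficient in the system for~$w$. For small~$\delta$ all the zeros of~$\tilde u$ up to time $t+2\Delta$ are thus regular, so $w^{t+2\Delta}=\tilde u^{t+2\Delta}\in P$. The last claim follows after replacing $\delta$ by $\delta e^{-4M\Delta}$.
\end{proof}

Slow solutions dominate those that never become slow. For strongly invariant cones in~$\R^n$, such an exponential separation was established by \cite{lianwang}.

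\begin{Proposition}\label{prop:sep}
Let $u$ be a slow solution, and let $w$ be a solution of the same system that is not slow at any time. Then
\[
\frac{\|w^t\|}{\|u^t\|}\leq Ce^{-\gamma(t-s)}\frac{\|w^s\|}{\|u^s\|}\quad\text{for all }t\geq s\geq T .
\]
\end{Proposition}
\begin{proof}
Assume that $w^s\neq0$, and let $\beta_0:=\delta\|u^s\|/\|w^s\|$. By Lemma~\ref{lem:focus}, $u+\beta_0w$ is slow at time $s+2\Delta$. Suppose that $p:=u+\beta w$, with $\beta>0$, is slow at a time $\sigma\geq s$, and take all norms at time $\sigma+T$. Since $\pm\beta w$ never become slow, Lemma~\ref{lem:focus} implies that
\[
\|u\|=\|\beta w-p\|>\delta\|p\|,\qquad\|p\|=\|-\beta w-u\|>\delta\|u\| .
\]
Therefore
\begin{equation}\label{eq:beta}
\beta\|w\|\leq(1+1/\delta)\min\{\|u\|,\|p\|\}.
\end{equation}
With $\kappa:=\delta^2/(1+\delta)$ this gives $\|\kappa\beta w\|\leq\delta\|p\|$, so $u+(1+\kappa)\beta w$ is slow at time $\sigma+T+2\Delta$. By iteration,~\eqref{eq:beta} holds with $\beta=(1+\kappa)^j\beta_0$ at time $s+(j+1)(T+2\Delta)$, for all $j\geq0$. Lemma~\ref{lem:decay} and the growth bound for~$w$ cover the intermediate times.
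\end{proof}

\section{Applications to nonlinear feedback loops}\label{sec:non}

Consider the system
\begin{equation}\label{eq:non}
\dot x_i(t)=f_i\big(x_i(t),(\mu_i*x_{i-1})(t)\big),\qquad i=1,\dots,n,\qquad x_0:=x_n,
\end{equation}
on a product $\Omega\subseteq\R^n$ of open intervals. We assume that every $f_i$ is $C^1$, and that
\begin{equation}\label{eq:sign}
\partial_2f_1<0,\qquad\partial_2f_i>0\ \text{ for }2\leq i\leq n .
\end{equation}
A solution is called \emph{bounded} if it stays in a compact box in~$\Omega$ for all $t\geq-\Delta$. Its omega-limit set in~$X$ is denoted by $\omega(x)$. By the mean value theorem, the difference of two solutions in the same box solves a system~\eqref{eq:lin}, with $M$ depending only on the box. The variational equation is also of this form, and $\dot x$ solves it for $t\geq\Delta$.

We say that a property holds for \emph{almost every} bounded solution if for every $\varphi\in X$, the initial conditions in the plane $\varphi+\Sigma$ whose solution is bounded and lacks the property form a set of area zero. This is modeled on prevalence \citep{hsy}, with $\Sigma$ as the probe.

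\subsection{Pseudo-ordered solutions}

Following \cite{sanchez}, call a solution \emph{pseudo-ordered} if $\dot x$ is slow at some time $t\geq\Delta$.

\begin{Proposition}\label{prop:ae}
Almost every bounded solution of~\eqref{eq:non} is pseudo-ordered or converges to an equilibrium.
\end{Proposition}
\begin{proof}
Fix $\varphi$ and a compact box. As countably many boxes exhaust~$\Omega$, it suffices to consider the compact set~$E$ of all $\xi\in\Sigma$ such that the solution from $\varphi+\xi$ stays in this box. For $m\in\mathbb N$ let
\[
\Pi_m(\xi):=\big(x_1(m),(\mu_1*x_n)(m)\big).
\]
This map is $C^1$ near~$E$, and maps $E$ into a rectangle that does not depend on~$m$. By Lemma~\ref{lem:plane} and Thm.~\ref{thm:inv}, it is one-to-one on~$E$. Hence the integrals $\int_E|\det D\Pi_m|$ are bounded, and $\sum_mm^{-2}|\det D\Pi_m(\xi)|<\infty$ for almost every $\xi\in E$.

Fix such a~$\xi$. There are unit vectors $e_m\in\Sigma$ with $|D\Pi_m(\xi)e_m|=O(m)$. Let $u$ solve the variational equation with $u^0=e_m$. Then $u$ is slow and $D\Pi_m(\xi)e_m=(u_1(m),-y_1(m))$, so Lemma~\ref{lem:nd} gives $\|u^m\|=O(m)$. The linear map $u^0\mapsto u^{T+\Delta}$ is one-to-one on~$\Sigma$, so $\|u^{T+\Delta}\|$ has a positive lower bound that does not depend on~$m$. If $x$ is not pseudo-ordered then Prop.~\ref{prop:sep}, with $w=\dot x$, gives $\|\dot x^m\|=O(me^{-\gamma m})$. Thus $x$ converges.
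\end{proof}

\subsection{Poincar\'e-Bendixson property}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Consider~\eqref{eq:non} with $C^1$ functions~$f_i$ that satisfy~\eqref{eq:sign}. Suppose that every $\mu_i$ is a glitch-free probability measure on $[0,\Delta]$, with $\mu_1(\{0\})=0$ if $n=1$. In particular, each $\mu_i$ may be a continuous $6$-positive density, a log-concave density supported in some interval $[\tau,2\tau]$, or a point mass (not at zero if $n=1$). Then for almost every bounded solution~$x$ the following hold.
\begin{enumerate}[(a)]
\item If $\omega(x)$ contains no equilibrium then it is a periodic orbit.
\item If $\partial_1f_i\leq0$ for all~$i$ then $\omega(x)$ is an equilibrium or a periodic orbit.
\item If $\partial_1f_i\leq0$ for all~$i$, and there is an equilibrium that has a characteristic root with a positive real part, then $\omega(x)$ is a periodic orbit.
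\end{enumerate}
Statements (a) and (b) also hold for every bounded pseudo-ordered solution.
\end{Theorem}

The planar curve used in the proof goes back to \cite{ky}. For ordinary differential equations, a result related to~(c) was proved by \cite{kgm}.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The listed measures are glitch-free by Prop.~\ref{prop:easy} and Corollary~\ref{cor:six}. By Prop.~\ref{prop:ae}, in proving (a) and~(b) we may assume that $x$ is pseudo-ordered. After a time shift, $\dot x$ is a slow solution.

For $\sigma>0$ let $d_\sigma(t):=x(t+\sigma)-x(t)$, and let $S$ be the set of all~$\sigma$ such that $d_\sigma$ is slow at some time. As $\sigma\downarrow0$, $d_\sigma/\sigma\to\dot x$ locally uniformly. By Lemma~\ref{lem:focus}, $d_\sigma$ is slow at time $T+2\Delta$ for all small~$\sigma$. The same lemma shows that if $\sigma\in S$ then all the $d_{\sigma'}$ with $\sigma'$ close to~$\sigma$ are slow at a common time. In particular, $S$ is open. We consider three cases.

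\emph{Case 1: $S\neq(0,\infty)$.}
Let $\tau>0$ be the least number outside~$S$. We first show that $d_\tau(t)\to0$. Otherwise $\|d_\tau^t\|\geq\varepsilon>0$ for arbitrarily large~$t$. Since $\dot x$ is bounded, there is a $\sigma<\tau$ with $|d_\sigma-d_\tau|\leq\delta\varepsilon/2$ at all times. Lemma~\ref{lem:focus} with $u=d_\sigma$ then gives $\tau\in S$, a contradiction.

It follows that the coefficients of the linear systems for $d_\tau$ and for~$\dot x$ differ by $o(1)$ as $t\to\infty$. Fix $R$ such that $Ce^{-\gamma R}<1/4$ in Prop.~\ref{prop:sep}. Let $u$ solve the system for~$d_\tau$ from time~$t$, with $u^t=\dot x^t\in P$. By Gronwall's inequality and Lemma~\ref{lem:decay}, $\|u^s\|/\|\dot x^s\|\to1$ as $t\to\infty$, uniformly for $s\in[t,t+T+R]$. Prop.~\ref{prop:sep} now shows that $q(t):=\|d_\tau^t\|/\|\dot x^t\|$ satisfies $q(t+T+R)\leq q(t+T)/2$ for all large~$t$. So $d_\tau$ decays exponentially, and $x^{m\tau}$ converges as $m\to\infty$ to a fixed point of the time-$\tau$ map. Its orbit is $\omega(x)$, and is a periodic orbit or an equilibrium.

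\emph{Case 2: $S=(0,\infty)$, and $\dot x_1$ has infinitely many zeros $p_1<p_2<\cdots$ in $(0,\infty)$, with bounded gaps.}
Pick $R$ with $p_{j+3}-p_j\leq R$ for all~$j$. By compactness, all the $d_\sigma$ with $0<\sigma\leq R$ are slow from a common time on. Their first components then have no double zeros. Hence for large~$j$ the curve $(x_1,\dot x_1)$ is one-to-one on $[p_j,p_{j+3}]$.

Let $m_j:=x_1(p_j)$ and $\alpha_j:=|m_{j+1}-m_j|$. The $m_j$ are alternately maxima and minima, and $\alpha_{j+1}\neq\alpha_j$ for large~$j$. Suppose that $\alpha_{j+1}<\alpha_j$. Then the arc over $[p_{j+2},p_{j+3}]$ starts on the horizontal axis strictly between the ends of the arc over $[p_j,p_{j+1}]$. The two arcs are disjoint graphs in the same half-plane, so the later arc also ends between these points. Thus $\alpha_{j+2}<\alpha_{j+1}$. We conclude that $\alpha_j$ is eventually monotone, and hence so is the bounded sequence~$m_{2j}$.

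Apply Lemma~\ref{lem:nd} at time~$p_j$ to $d_\sigma$ with $\sigma:=p_{j+2}-p_j$. At this time its first component equals $m_{j+2}-m_j$ and has a zero derivative. Using~\eqref{eq:lin} to bound~$y_1$ gives
\[
\|x^{p_{j+2}}-x^{p_j}\|\leq C|m_{j+2}-m_j|
\]
for large~$j$. Therefore $x^{p_{2j}}$ converges to some $\psi\in X$. By~\eqref{eq:len}, the return times $p_{2j+2}-p_{2j}$ lie in $[1/M,R]$. So $\psi$ is periodic or an equilibrium, and $\omega(x)$ is its orbit.

\emph{Case 3: $\dot x_1$ has no zeros on arbitrarily long intervals.}
By the cyclic order of the zeros, there are arbitrarily long intervals on which no component of~$\dot x$ vanishes. There the components of~$x$ are monotone and bounded. We can thus pick subintervals whose lengths tend to infinity, and on which the variation of~$x$ tends to zero. Along a subsequence, the shifts of~$x$ to their midpoints converge to an equilibrium $e\in\omega(x)$. This completes the proof of~(a).

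To prove~(b), it suffices to show that $e$ is asymptotically stable. Let $a_i\leq0$ and $b_i>0$ be the coefficients of the linearization at~$e$, and let $\hat\mu_i(s):=\int e^{-sr}\mu_i(\mathrm{d}r)$. The characteristic function is $A+B$, where
\[
A(s):=\prod_{i=1}^n(s-a_i),\qquad B(s):=\prod_{i=1}^nb_i\hat\mu_i(s).
\]
By Lemma~\ref{lem:decay}, a subsequence of the normalized shifts of~$\dot x$ converges to a solution $u\neq0$ of the linearization on~$\R$. It satisfies $\|u^t\|\leq Ce^{C|t|}$, and $u_{j-n+1},\dots,u_j\geq0$ for some~$j$. By the spectral decomposition \citep[Ch.~7]{hale}, $u$ is a finite sum of exponential polynomials. Thus $u(t)=t^le^{\lambda t}(U(t)+o(1))$ as $t\to\infty$, where $\lambda\in\R$, $U\neq0$ is a trigonometric polynomial, and each exponential term of $e^{\lambda t}U(t)$ is a solution. Being almost periodic, $U$ inherits the signs of~$u$. Its mean value~$\xi$ is therefore nonzero, $\xi_{j-n+1},\dots,\xi_j\geq0$, and
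\begin{equation}\label{eq:eig}
(\lambda-a_i)\xi_i=b_i\hat\mu_i(\lambda)\xi_{i-1},\qquad\xi_{i+n}=-\xi_i .
\end{equation}
If one entry of~$\xi$ vanishes then all of them do. Hence $\lambda<a_{j-n+1}\leq0$, and $\lambda>a_i$ for $j-n+2\leq i\leq j$.

On the line $\Rea s=\lambda$ we have $|A(s)|\geq|A(\lambda)|=B(\lambda)\geq|B(s)|$, and $B$ is bounded to the right of this line. By Rouch\'e's theorem, $A+\kappa B$ has exactly one zero with $\Rea s>\lambda$ for every $\kappa\in(0,1)$. By Hurwitz's theorem, $A+B$ has at most one such zero, which must then be real. Since $A+B>0$ on $[0,\infty)$, all the roots have negative real parts. This proves~(b).

We turn to~(c). The difference of two equilibria satisfies~\eqref{eq:eig} with $\lambda=0$ and some $a_i\leq0<b_i$, and this forces it to vanish. So the equilibrium~$e$ is unique. By~(b), it suffices to show that at most one solution from each plane $\varphi+\Sigma$ converges to~$e$.

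Suppose that there are two. Their difference~$d$ is slow and tends to zero. Pick $t_m\to\infty$ with $\|d^{t_m}\|=\max_{t\geq t_m}\|d^t\|$. A subsequence of the normalized shifts of~$d$ converges to a solution~$u$ of the linearization that is bounded on $[0,\infty)$. By Lemma~\ref{lem:focus}, $u$ is slow at some time. Let $e^{\lambda t}\xi\neq0$ be a complex solution of the linearization with $\Rea\lambda>0$. As $A+B>0$ on $[0,\infty)$, $\lambda$ is not real, and then~\eqref{eq:eig} shows that $\xi_1\neq0$. For every~$t$ there is thus a $\zeta\in\mathbb C$, with $|\zeta|=O(e^{-t\Rea\lambda})$, such that the first component of $s\mapsto u(s)+\Rea(\zeta e^{\lambda s}\xi)$ has a double zero at~$t$. But by Lemma~\ref{lem:focus} these solutions are slow from a common time on, for all small~$\zeta$. For large~$t$ this contradicts Thm.~\ref{thm:inv}.
\end{proof}

\begin{Example}
Consider the Goodwin loop
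\[
\dot x_1=\frac{1}{1+(\mu_1*x_n)^h}-\alpha_1x_1,\qquad
\dot x_i=\mu_i*x_{i-1}-\alpha_ix_i,\quad 2\leq i\leq n,
\]
on $\Omega=(0,\infty)^n$, with $h,\alpha_i>0$ and delays as in Thm.~\ref{thm:main}. All the solutions are bounded. Hence almost every solution tends to the equilibrium or to a periodic orbit. If the equilibrium is linearly unstable then almost every solution tends to a periodic orbit.
\end{Example}

\subsection{Limits of the result}

Both counterexamples are linear equations of the form
\begin{equation}\label{eq:ex}
\dot x=-\alpha x-\beta\,(g*x),\qquad\alpha,\beta>0 .
\end{equation}

\begin{Proposition}\label{prop:three}
There is an equation~\eqref{eq:ex}, with $g$ a continuous $3$-positive density supported in $[0,\pi]$, such that all the solutions are bounded, and $\omega(x)$ is a two-dimensional torus for all initial conditions outside two closed subspaces of codimension two.
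\end{Proposition}
\begin{proof}
Take $\alpha=a+\sigma$, and $\beta g(t)=\kappa e^{-\sigma t}\sin t$ on $[0,\pi]$. This kernel is $3$-positive by Example~\ref{exa:sin}. For $s\neq\pm\mathrm i$, the number $s-\sigma$ is a characteristic root iff
\begin{equation}\label{eq:char}
(s+a)(s^2+1)+\kappa+\kappa e^{-\pi s}=0 .
\end{equation}
Let $N$ be a large even integer, let $\eta$ range over a small closed disc around $0\in\mathbb C$, and set
\[
s_0:=\frac{\log N}{\pi}+\mathrm i\Big(N-\frac12\Big)+\eta,\qquad c:=\frac{|s_0|^2-1}{2\Rea s_0},
\]
$a:=c-2\Rea s_0$, and $\kappa:=c|s_0|^2-a$. Then $a,\kappa>0$, $c/N\to\infty$, $\kappa\sim cN^2$, and
\[
(s+a)(s^2+1)+\kappa=(s-s_0)(s-\bar s_0)(s+c).
\]
With $s=s_0+\zeta$, Eq.~\eqref{eq:char} becomes
\[
\zeta+Q_Ne^{-\pi\zeta}=0,\qquad Q_N:=\frac{\kappa e^{-\pi s_0}}{(s-\bar s_0)(s+c)} .
\]
Since $e^{-\pi s_0}=\mathrm ie^{-\pi\eta}/N$, the factor $Q_N$ is uniformly bounded in the region $\Ima s\geq0$, $\Rea\zeta\geq-1$. The roots~$\zeta$ in this region are therefore uniformly bounded. On bounded sets, $Q_N\to e^{-\pi\eta}/2$ uniformly as $N\to\infty$.

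For $\eta=0$ and $z=\pi\zeta$, the limit equation is the classical equation $z+\frac\pi2e^{-z}=0$. It has the simple roots $\zeta_\pm=\pm\mathrm i/2$, and all its other roots have negative real parts. The roots $\zeta_\pm$ depend analytically on~$\eta$, with $\zeta_\pm'=-\pi\zeta_\pm/(1+\pi\zeta_\pm)$. These two derivatives differ at $\eta=0$, so $\zeta_+-\zeta_-$ maps a small disc homeomorphically onto a neighborhood of~$\mathrm i$.

By Hurwitz's theorem, for large~$N$ Eq.~\eqref{eq:char} has simple roots $s_\pm=s_0+\zeta_\pm+o(1)$. They depend continuously on~$\eta$, and lie strictly to the right of all the other roots with $\Ima s\geq0$. The map
\[
\eta\mapsto\Rea(s_+-s_-)+\mathrm iN\Big(\frac{\Ima s_+}{\Ima s_-}-1\Big)
\]
converges uniformly to $\zeta_+-\zeta_-$. By degree theory, for large~$N$ its image contains a neighborhood of~$\mathrm i$. We can thus choose $\eta$ so that $\Rea s_+=\Rea s_-$ and $\Ima s_+/\Ima s_-$ is irrational. Take $\sigma:=\Rea s_+>0$. Then~\eqref{eq:ex} has two simple pairs of imaginary roots with incommensurate frequencies, and all its other roots have negative real parts. The claim follows from the spectral decomposition.
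\end{proof}

\begin{Proposition}\label{prop:every}
For every $k\geq3$ there is an equation~\eqref{eq:ex}, with $g$ a continuous, compactly supported, $k$-positive density, that has a solution $\cos\omega t+\cos\sqrt2\,\omega t$ with $\omega>0$.
\end{Proposition}
\begin{proof}
Let $g$ be proportional to $\cos^{k-2}(t-\theta)$ on $|t-\theta|\leq\pi/2$, with $\theta\geq\pi/2$. Its Fourier transform is $e^{-\mathrm i\omega\theta}G(\omega)$, where
\[
G(\omega)=\frac{\Gamma(k/2)^2}{\Gamma((k+\omega)/2)\,\Gamma((k-\omega)/2)} .
\]
Let $r:=\sqrt2$. The ratio $Q(\omega):=|G(r\omega)|/G(\omega)$ is less than~$1$ for small $\omega>0$, and tends to infinity as $\omega\uparrow k$. So there is an open interval in $(0,k)$ on which $1<Q<r$, with $Q$ tending to $1$ and to~$r$ at its ends. On this interval define $\alpha,\beta>0$ by
\[
|\alpha+\mathrm ir\omega|=Q|\alpha+\mathrm i\omega|,\qquad\beta G(\omega)=|\alpha+\mathrm i\omega| .
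\]
Then $\alpha$ tends to $\infty$ and to~$0$ at the ends. Let $\phi_1:=\arg(\alpha+\mathrm i\omega)$ and $\phi_2:=\arg(\alpha+\mathrm ir\omega)$. Both $\mathrm i\omega$ and $\mathrm ir\omega$ are characteristic roots if
\[
\omega\theta+\phi_1=\pi m_1,\qquad r\omega\theta+\phi_2=\pi m_2,
\]
where $m_1$ is odd, and the parity of~$m_2$ is fixed by the constant sign of $G(r\omega)$. These equations have a common solution~$\theta$ iff $r\phi_1-\phi_2=\pi(rm_1-m_2)$. The left-hand side takes every value in $(0,(r-1)\pi/2)$. As $r$ is irrational, the right-hand side lies in this range for admissible pairs with arbitrarily large~$m_1$, and then $\theta\geq\pi/2$.
\end{proof}

\section{Conclusion}\label{sec:con}

The generic behavior of a monotone negative feedback loop does not depend on total positivity of its delays. It is enough that they do not create sign changes in response to inputs that wait for the output. For continuous, compactly supported densities, this follows from the minors of order at most six, for all gains. Order three is too weak, and at every finite order there are equations with exceptional solutions.

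Three questions remain. The first is whether order four is enough. The proof given here loses information when it passes from $g$ to the minors of order three of~$g^{1/4}$. The second concerns densities with unbounded support, for which the maximum principle in Thm.~\ref{thm:root} is not available. The third is whether every invariant cone of a higher rank can also be obtained from positivity of some finite order. This calls for an analogue of~\eqref{eq:hess} for wider bands.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:decay} for $n=1$]
Let $D:=\max\supp\mu_1\in(0,\Delta]$. From time $z_j+D$ on we have $h_j=V_j\geq0$, so we may take $c_j\leq z_j+D$ in~\eqref{eq:uni}.

We first show that there are $\ell\in(0,D]$ and $c>0$ such that every $t\geq2D$ with $v_j(t)>0$ lies in a closed interval~$J$ of length~$\ell$ on which $v_j\geq cv_j(t)$. If $t\geq z_j+2D$ then by~\eqref{eq:uni} we can take $J=[t-\ell,t]$. Otherwise $z_j>0$, and~\eqref{eq:uni} gives $v_j\leq Cv_j(c_j)$ on $[z_j,z_j+2D]$. By~\eqref{eq:drive}, $\dot v_j\geq-2MCv_j(c_j)$ there. Hence $v_j\geq v_j(c_j)/2$ on $[c_j,c_j+\ell]$, where $\ell:=\min\{D,1/(4MC)\}$. By~\eqref{eq:uni}, we also have $v_j\geq cv_j(t)$ between $t$ and~$c_j$. The union of these two intervals contains the required~$J$.

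Let $\eta:=\ell/4$. Fix $t\geq2D$ with $v_j(t)>0$, and let $S:=\max_{[t+\eta,t+D]}|u|$. We claim that $v_j(t)\leq CS$. This is clear if $t+\eta\in J$. Otherwise $J\supseteq[t-3\eta,t]$. If a later lobe is positive at some $t'<t+\eta$, then the interval associated with~$t'$ starts after~$t$, and so contains $t+\eta$. Thus all the later lobes are at most $CS$ up to time $t+D$. For $s\in I:=[t+D-2\eta,t+D-\eta]$ we have $s\geq z_j+D$, so the earlier lobes do not contribute to $y_{j+1}(s)$, and
\[
y_{j+1}(s)\geq V_j(s)-CS\geq c\,\mu_1([D-\eta,D])\,v_j(t)-CS .
\]
Since $I\subseteq[t+\eta,t+D]$, integrating~\eqref{eq:lin} over~$I$ gives $\min_Iy_{j+1}\leq CS$. This proves the claim.

Now let $t\geq3\Delta$ and $m:=\lceil\Delta/\eta\rceil$. Applying the claim $m$ times, starting from any point in $[t-\Delta,t]$, gives $\|u^t\|\leq C\max_{[t,t+mD]}|u|$. By the forward growth bound, this is at most $C\|u^{t+\Delta}\|$.
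\end{proof}

\begin{thebibliography}{99}

\bibitem[Dai and Li(2020)]{daili}
S.~Dai and Q.~Li. On cyclic Higgs bundles. \emph{Math. Ann.}, 376:1225--1260, 2020.

\bibitem[Feng et~al.(2021)]{fww}
L.~Feng, Y.~Wang, and J.~Wu. Generic behavior of flows strongly monotone with respect to high-rank cones. \emph{J. Diff. Eqns.}, 275:858--881, 2021.

\bibitem[Grussler and Sepulchre(2022)]{gs}
C.~Grussler and R.~Sepulchre. Variation diminishing linear time-invariant systems. \emph{Automatica}, 136:109985, 2022.

\bibitem[Hale and Verduyn~Lunel(1993)]{hale}
J.~K. Hale and S.~M. Verduyn~Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem[Hunt et~al.(1992)]{hsy}
B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27:217--238, 1992.

\bibitem[Kaplan and Yorke(1975)]{ky}
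J.~L. Kaplan and J.~A. Yorke. On the stability of a periodic solution of a differential delay equation. \emph{SIAM J. Math. Anal.}, 6:268--282, 1975.

\bibitem[Karlin(1968)]{karlin}
S.~Karlin. \emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.

\bibitem[Katz et~al.(2025)]{kgm}
R.~Katz, G.~Giordano, and M.~Margaliot. Instability of equilibrium and convergence to periodic orbits in strongly 2-cooperative systems. arXiv:2503.09155, 2025.

\bibitem[Kennedy(2014)]{kennedy}
B.~B. Kennedy. Symmetric periodic solutions for a class of differential delay equations with distributed delay. \emph{Electron. J. Qual. Theory Differ. Equ.}, No.~4:1--18, 2014.

\bibitem[Khare(2020)]{khare}
A.~Khare. Multiply positive functions, critical exponent phenomena, and the Jain-Karlin-Schoenberg kernel. arXiv:2008.05121, 2020.

\bibitem[Lian and Wang(2015)]{lianwang}
Z.~Lian and Y.~Wang. $K$-dimensional invariant cones of random dynamical systems in $\R^n$ with applications. \emph{J. Diff. Eqns.}, 259:2807--2832, 2015.

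\bibitem[Mallet-Paret and Sell(1996)]{mpsell}
J.~Mallet-Paret and G.~R. Sell. The Poincar\'e-Bendixson theorem for monotone cyclic feedback systems with delay. \emph{J. Diff. Eqns.}, 125:441--489, 1996.

\bibitem[Mallet-Paret and Smith(1990)]{mps}
J.~Mallet-Paret and H.~L. Smith. The Poincar\'e-Bendixson theorem for monotone cyclic feedback systems. \emph{J. Dyn. Differ. Equ.}, 2:367--421, 1990.

\bibitem[Mallet-Paret and Walther(1994)]{mpw}
J.~Mallet-Paret and H.-O. Walther. Rapid oscillations are rare in scalar systems governed by monotone negative feedback with a time lag. Preprint, Universit\"at Giessen, 1994.

\bibitem[Sanchez(2009)]{sanchez}
L.~A. Sanchez. Cones of rank 2 and the Poincar\'e-Bendixson property for a new class of monotone systems. \emph{J. Diff. Eqns.}, 246:1978--1990, 2009.

\bibitem[Schoenberg(1951)]{sch51}
I.~J. Schoenberg. On P\'olya frequency functions I. The totally positive functions and their Laplace transforms. \emph{J. Analyse Math.}, 1:331--374, 1951.

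\bibitem[Schoenberg(1955)]{sch55}
I.~J. Schoenberg. On the zeros of the generating functions of multiply positive sequences and functions. \emph{Ann. of Math.}, 62:447--471, 1955.

\bibitem[Shearer(1985)]{shearer}
J.~B. Shearer. On a problem of Spencer. \emph{Combinatorica}, 5:241--245, 1985.

\bibitem[Smith(1992)]{rasmith}
R.~A. Smith. Poincar\'e-Bendixson theory for certain retarded functional-differential equations. \emph{Differential Integral Equations}, 5:213--240, 1992.

\bibitem[Wang et~al.(2024)]{wyz}
Y.~Wang, J.~Yao, and Y.~Zhang. Prevalent behavior and almost sure Poincar\'e-Bendixson theorem for smooth flows with invariant $k$-cones. \emph{J. Dyn. Differ. Equ.}, 2024.

\bibitem[Weiss and Margaliot(2021)]{wm}
E.~Weiss and M.~Margaliot. A generalization of linear positive systems with applications to nonlinear systems: invariant sets and the Poincar\'e-Bendixson property. \emph{Automatica}, 123:109358, 2021. arXiv:1902.01630.

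\end{thebibliography}
\end{document}
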